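\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\fa}{\mathfrak a}
\newcommand{\E}{\mathbb E}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title[Equi-Energy sampling below the spinodal point]{Equi-Energy sampling on the mean-field Potts model is slow at all temperatures below the spinodal point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ebbers and L\"owe showed that the Equi-Energy Sampler (EES) with a complete memory mixes slowly on the three-color mean-field Potts model if $4\log 2<\beta<3$. For every number of colors $q\ge3$ we prove that it mixes slowly if and only if $\beta$ exceeds the spinodal point $\beta_s<\beta_c$, and in this case we find its spectral gap up to a constant factor. For $q=3$ and all $\beta\ge4\log2$ the gap is of order $N^{-2}(2^{19}/3^{12})^{N/12}$. The coldest chain alone is slow if and only if $\beta_s<\beta<q$. We also compute the exponential rate for arbitrary energy bands. Finally, we give two lower bounds that do not assume a complete memory. One of them shows that the adaptive algorithm, run with Metropolis sweeps, needs exponential time to sample its target for every $\beta>\beta_s$.
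\end{abstract}

\subjclass[2020]{60J10, 60K35, 82B05}
\keywords{Equi-Energy Sampler, Potts model, spectral gap, metastability, adaptive Markov Chain Monte Carlo}

\maketitle

\section{Introduction}

Drawing a sample from a Gibbs measure on $N$ spins is a basic task in statistical physics, and similar tasks arise throughout Bayesian statistics. As the number of configurations is exponential in $N$, one usually runs a Markov chain with the desired invariant measure. The chain mixes rapidly if polynomially many steps bring it close to equilibrium, and torpidly, or slowly, if exponentially many are needed. Phase transitions tend to make the Metropolis chain torpid. The Equi-Energy Sampler (EES) of \cite{KZW} is meant as a remedy. It runs chains at several temperatures, stores their states, and lets each chain jump to stored states in its current energy band.

\cite{HK} asked how fast EES converges. \cite{EL} considered the mean-field Potts model with three colors and a memory that is already complete. For $4\log2=\beta_c<\beta<3$ they bounded the spectral gap by $e^{-cN}$, with an unspecified $c>0$. They also pointed out that their argument applies in a corresponding window for every $q\ge3$. This leaves three questions.
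\begin{enumerate}
\item At exactly which temperatures is EES slow, and how slow is it?
\item How does the answer depend on the energy bands?
\item What happens when the memory is not complete?
\end{enumerate}

We answer the first two for all $q\ge3$. The sampler is torpid precisely for $\beta>\beta_s$, where $\beta_s<\beta_c$ is the spinodal point. Its gap is then of order $N^{-2}e^{-N\Gamma(\beta\wedge\beta_c)}$ with an explicit function $\Gamma$ (Theorem \ref{main}). For arbitrary bands and $\beta\ge\beta_c$, the exponent is the largest difference, over the band boundaries, between the microcanonical entropy and its concave envelope (Theorem \ref{bands}).

On the third question we prove two lower bounds. For narrow bands and $\beta>\beta_c$, no memory of any kind improves appreciably on the above exponent (Theorem \ref{anymemory}). If the memory is learned during the run and the local moves are sweeps, the coldest chain itself is exponentially slow for every $\beta>\beta_s$ (Theorem \ref{learned}).

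Section 2 describes the model and its free energy as a function of the energy. Section 3 reviews earlier work and defines the sampler. In Section 4 we reduce the spectral gap to a variational problem for functions of the energy band, and solve it. Section 5 treats general memories by drift arguments, since reversibility is no longer available there.

\section{The mean-field Potts model}

Fix $q\ge3$ and let $\Omega=\{1,\dots,q\}^N$. Let $\cC$ be the simplex of probability vectors in $\mathbb R^q$, and let $m_N(\sigma)\in\cC$ be the vector of color frequencies of $\sigma\in\Omega$. We call the values of $m_N$ \emph{types}. There are at most $(N+1)^q$ types, and every point of $\cC$ is within $1/N$ of one in the maximum norm. For $x\in\cC$ and $b\ge0$ put
$$
U(x)=\frac12\sum_jx_j^2,\qquad S(x)=-\sum_jx_j\log x_j,\qquad f_b=bU+S .
$$
The range of $U$ is $[u_0,\frac12]$, where $u_0=\frac1{2q}$. With the sign convention of \cite{EL}, the energy is $H=NU(m_N)$ and the Gibbs measure is $\pi_b=e^{bH}/Z_b$. Recoloring one spin from $j$ to $k$ in a configuration of type $x$ changes the energy by
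\begin{equation}\label{increment}
x_k-x_j+1/N\in(-1,1).
\end{equation}
Write $\mu_b(x)=\pi_b(m_N=x)$. The usual bounds on multinomial coefficients give
\begin{equation}\label{types}
(N+1)^{-q}e^{Nf_b(x)}\le Z_b\,\mu_b(x)\le e^{Nf_b(x)},
\end{equation}
and Stirling's formula gives, uniformly on compact subsets of the interior of $\cC$,
\begin{equation}\label{stirling}
Z_b\,\mu_b(x)\asymp N^{-(q-1)/2}e^{Nf_b(x)} .
\end{equation}
Here $\asymp$ means that the ratio lies between two positive constants. Throughout, $N$ is large, and $c,C$ are positive constants that do not depend on $N$ and may change from line to line.

For $u\in[u_0,\frac12]$ let $\fa(u)=(a,v,\dots,v)$ be the unique point of this form with $a\ge v$ and $U(\fa(u))=u$. In terms of $z=a-v\in[0,1]$,
$$
a=\frac{1+(q-1)z}q,\qquad v=\frac{1-z}q,\qquad u=\frac{1+(q-1)z^2}{2q}.
$$
These points form a line segment, which we call the \emph{axis}. They are known to maximize the entropy at given energy, see \cite{HT} and \cite{CET}. We also need a connectivity statement, so we include a proof. Call $x$ \emph{sorted} if $x_1\ge\dots\ge x_q$.

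\begin{lemma}\label{shell}
Let $x\in\cC$ be sorted and $u=U(x)$. The set
$$
\mathcal K_x=\{y\in\cC \text{ sorted}:\ U(y)=u,\ S(y)\ge S(x)\}
$$
is connected, and $\fa(u)$ is the only maximizer of $S$ on it.
\end{lemma}

\begin{proof}
Let $y$ maximize $S$ on a connected component of the compact set $\mathcal K_x$. It suffices to show $y=\fa(u)$. If this fails, then $y_2>y_q$. Keep the other coordinates fixed and solve
$$
(\dot y_1,\dot y_2,\dot y_q)=(y_2-y_q,\ y_q-y_1,\ y_1-y_2).
$$
This preserves $\sum_jy_j$ and $U$. For small positive times we have $y_1>y_2>y_q>0$, and the strict concavity of the logarithm gives
$$
\dot S=(y_1-y_q)\log y_2-(y_2-y_q)\log y_1-(y_1-y_2)\log y_q>0 .
$$
Sorting the coordinates is continuous. We thus obtain a curve in $\mathcal K_x$ that starts at $y$ and increases $S$, a contradiction.
\end{proof}

Let $s(u)=S(\fa(u))$ be the microcanonical entropy and $g_b(u)=bu+s(u)$. By the lemma, $f_b(x)\le g_b(U(x))$, with equality only at permutations of axis points. Differentiation gives $g_b'=b-B$, where
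\begin{equation}\label{B}
B(u)=\frac{\log a-\log v}{a-v}=\int_0^1\frac{q\,dt}{1+(qt-1)z}.
\end{equation}
In particular $v<1/B(u)<a$ for $u_0<u<\frac12$. As a function of $z$, $B$ is strictly convex, has value $q$ and negative slope at $0$, and tends to infinity at $1$. Hence it has a unique minimum
$$
\beta_s=B(u_s)\in(0,q),\qquad u_s>u_0 .
$$
This is the \emph{spinodal point}. For $q=3$ one finds $\beta_s\approx2.7456$.

For $b\notin(\beta_s,q)$ the function $g_b$ is unimodal. For $b\in(\beta_s,q)$ the equation $B=b$ has two solutions $u_-(b)<u_+(b)$. Then $g_b$ decreases on $[u_0,u_-]$, increases on $[u_-,u_+]$ and decreases on $[u_+,\frac12]$. The barriers seen from the disordered and from the ordered phase are
$$
\Gamma_0(b)=g_b(u_0)-g_b(u_-),\qquad \Gamma_1(b)=g_b(u_+)-g_b(u_-).
$$
Set $\Gamma=\min\{\Gamma_0,\Gamma_1\}$ on $(\beta_s,q)$ and $\Gamma=0$ elsewhere.

The critical inverse temperature is $\beta_c=\frac{2(q-1)}{q-2}\log(q-1)$, see \cite{EW}. Substitution shows that $B=\beta_c$ at $a=\frac12$ and at $a=\frac{q-1}q$, so $\beta_s<\beta_c<q$, and that $\Gamma_0(\beta_c)=\Gamma_1(\beta_c)$. Since $\Gamma_0'=u_0-u_-<0$ and $\Gamma_1'=u_+-u_->0$, the function $\Gamma$ increases strictly on $(\beta_s,\beta_c]$ and decreases strictly on $[\beta_c,q)$. Its maximum is
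\begin{equation}\label{Gammac}
\Gamma(\beta_c)=\log\frac q2-\frac{3q-2}{4q}\log(q-1).
\end{equation}

The barrier at a prescribed energy $u$ is
$$
D_b(u)=\min\Big\{\max_{[u_0,u]}g_b,\ \max_{[u,1/2]}g_b\Big\}-g_b(u).
$$
It vanishes unless $b\in(\beta_s,q)$ and $u\le u_+(b)$, and then it equals
$$
\big(\min\{g_b(u_0),g_b(u_+)\}-g_b(u)\big)_+ .
$$
Thus $\max_uD_b(u)=\Gamma(b)$. Moreover, $D_{\beta_c}$ is the concave envelope of $s$ minus $s$. It is positive exactly on $(u_0,u_c)$, where $u_c=u_+(\beta_c)=\frac{q^2-3q+3}{2q(q-1)}$.

By its definition $D_b(u)$ is $\frac12$-Lipschitz in $b$, and hence so is $\Gamma$. By \eqref{B} we have $B(u)\le C(1+|\log(\frac12-u)|)$. Therefore, uniformly for bounded $b$,
\begin{equation}\label{modulus}
\begin{gathered}
f_b,\ g_b\text{ and }D_b\text{ change by }O(N^{-1}\log N)\\
\text{when their argument changes by }O(N^{-1}).
\end{gathered}
\end{equation}

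\begin{lemma}\label{worst}
For all $u$ and $\beta$ we have $\max_{0\le b\le\beta}D_b(u)=D_{\beta\wedge\beta_c}(u)$.
\end{lemma}

\begin{proof}
Write $D_b(u)=\min\{D^-_b,D^+_b\}$, where $D_b^-$ and $D_b^+$ are the maxima of $b(u'-u)+s(u')-s(u)$ over $u'\le u$ and over $u'\ge u$. Then $D_b^-$ is nonincreasing and $D_b^+$ is nondecreasing in $b$. If $u\le u_c$, the two agree at $b=\beta_c$, which gives the claim. If $u_c<u<\frac12$, then $u$ is the global maximizer of $g_b$ for $b=B(u)>\beta_c$. Both terms vanish at this $b$, so $D_b(u)=0$ for all $b$. Finally, $D_b(\frac12)=0$.
\end{proof}

\section{Equi-Energy Sampling}

Single-site dynamics for this model is well understood. \cite{Cuff} proved that the Glauber dynamics is rapid for $\beta\le\beta_s$ and torpid for $\beta>\beta_s$, and \cite{KL} found sharp asymptotics for its mixing time in the torpid regime. The Swendsen--Wang dynamics is slow exactly for $\beta_s<\beta<q$, see \cite{GSV} and \cite{GLP}. Swapping and simulated tempering were shown to be torpid by \cite{BR} and \cite{WSH}. The idea that the first order transition obstructs every temperature ladder passing through it comes from these two papers.

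Jumps that preserve the energy can remove bottlenecks caused by symmetry. \cite{BL} proved this for the Curie--Weiss model. \cite{BCR} recently obtained a polynomial gap for the Potts Glauber dynamics combined with color permutations when $\beta>q$. The rapid mixing for $\beta>q$ in Theorem \ref{main}(b) is the counterpart of their result.

Convergence of EES was studied by \cite{KZW}, \cite{AJDD} and \cite{HK}. Besides \cite{EL}, the work closest to this note is the technical report of \cite{SW}. It uses hitting times and conductance to state lower bounds for adaptive samplers, among them EES, and has slow mixing on the mean-field Potts model as one of its examples. We know of no earlier work that identifies the threshold or the exponent for EES, or gives matching upper bounds on its mixing time.

We now define the sampler, following \cite{EL}. The Metropolis kernel $T_b$ does nothing with probability $\frac12$. Otherwise it proposes to give a uniformly chosen spin a uniformly chosen different color, and accepts the resulting move $\sigma\to\tau$ with probability $\min\{1,e^{b(H(\tau)-H(\sigma))}\}$. It is reversible for $\pi_b$ and positive semidefinite.

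Fix the target $\beta>0$ and a constant $d>0$. There are levels $i=0,\dots,M$, where $M=\lceil dN\rceil$, and level $i$ has inverse temperature $\beta_i=i\beta/M$. Numbers
$$
Nu_0=h_0<h_1<\dots<h_K=N/2
$$
divide $\Omega$ into the \emph{bands} $\{h_{k-1}<H\le h_k\}$, where states of energy $h_0$ belong to the first band. Let $w=\max_k(h_k-h_{k-1})$. Ebbers and L\"owe take $K=M$ equal bands, so that $w\le\frac1{2d}$.

In an equi-energy jump, level $i\ge1$ is in a state $\sigma$ of some band $\cB$ and draws a state $\tau\in\cB$ from the stored history of level $i-1$. It accepts $\tau$ with probability
\begin{equation}\label{accept}
\min\{1,e^{(\beta_i-\beta_{i-1})(H(\tau)-H(\sigma))}\}.
\end{equation}
If the history represents $\pi_{\beta_{i-1}}$ exactly, the proposal has law $\pi_{\beta_{i-1}}(\cdot\mid\cB)$. The jump kernel $Q_i$ then has the following two properties.
\begin{enumerate}
\item[(P1)] $Q_i$ is reversible for $\pi_{\beta_i}$ and does not change the band.
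\item[(P2)] $Q_i(\sigma,\tau)\ge\kappa\,\pi_{\beta_i}(\tau\mid\cB)$ for all bands $\cB$ and all $\sigma,\tau\in\cB$, with a constant $\kappa\in(0,1)$.
\end{enumerate}
Indeed, (P1) is the Metropolis--Hastings construction. For (P2) we can take $\kappa=e^{-\beta/d}$, since $(\beta_i-\beta_{i-1})w\le\frac\beta{2d}$ for any bands. We say that the sampler has \emph{perfect memory} if its jumps are given by fixed kernels $Q_1,\dots,Q_M$ satisfying (P1) and (P2). We put $Q_0=I$.

\begin{remark}
The formula for $Q_i$ in \cite{EL} combines \eqref{accept} with a \emph{uniform} proposal on the band. Read literally, it violates detailed balance for $\pi_{\beta_i}$, $i\ge2$, once a band contains two different energies. Their proof rests on (P1), so we understand their theorem as one about a reversible kernel. One can either weight the proposal as above, or keep it uniform and accept with probability $\min\{1,\pi_{\beta_i}(\tau)/\pi_{\beta_i}(\sigma)\}$. For their bands both versions satisfy (P1) and (P2). The results of Section 5 also apply to the literal formula.
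\end{remark}

Let $\mathcal Q_i$ and $\mathcal T_i$ be the kernels on $\Omega^{M+1}$ that apply $Q_i$ and $T_{\beta_i}$ to coordinate $i$. Let $\bar{\mathcal Q}$ and $\bar{\mathcal T}$ be their averages over $i=0,\dots,M$. One step of EES is
$$
\cR=\bar{\mathcal Q}\,\bar{\mathcal T}\,\bar{\mathcal Q}.
$$
With perfect memory, $\cR$ is reversible for $\pi=\bigotimes_i\pi_{\beta_i}$ and positive semidefinite. Coordinate $i$ is then a Markov chain of its own, with kernel
$$
R_i=\tilde Q_i\tilde T_i\tilde Q_i,\qquad \tilde Q_i=I+\frac{Q_i-I}{M+1},\qquad \tilde T_i=I+\frac{T_{\beta_i}-I}{M+1}.
$$

For a kernel $P$ that is reversible for $\nu$, let $\cE_P(\psi)=\langle\psi,(I-P)\psi\rangle_\nu$, and let $\Gap(P)$ be the minimum of $\cE_P(\psi)/\Var_\nu\psi$ over nonconstant $\psi$. If $P$ is positive semidefinite, its total variation mixing time satisfies
$$
(\Gap(P)^{-1}-1)\log2\le t_{\rm mix}\le\big\lceil\Gap(P)^{-1}\log(4/\min\nu)\big\rceil ,
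$$
see \citet[Section 12.2]{LP}. For $\cR$ and $R_M$, the mixing time and the inverse gap therefore agree up to polynomial factors.

\section{The spectral gap of EES with perfect memory}

The following theorem is our main result.

\begin{theorem}\label{main}
Let $q\ge3$. Suppose that the sampler has perfect memory and that $w\le W$ for a constant $W$.
\begin{enumerate}
\item[(a)] If $\beta>\beta_s$, then
$$
\Gap(\cR)\asymp N^{-2}e^{-N\Gamma(\beta\wedge\beta_c)} .
$$
If $\beta\le\beta_s$, then $\Gap(\cR)\ge N^{-C}$.
\item[(b)] If $\beta_s<\beta<q$, then $\Gap(R_M)\asymp N^{-2}e^{-N\Gamma(\beta)}$. For all other $\beta$ we have $\Gap(R_M)\ge N^{-C}$.
\end{enumerate}
\end{theorem}

For $q=3$ and every $\beta\ge4\log2$, part (a) and \eqref{Gammac} give
$$
\Gap(\cR)\asymp N^{-2}\,\big(2^{19}/3^{12}\big)^{N/12}.
$$
Up to polynomial factors, we can drop every assumption on the bands. Put $\Delta_b=\max_kD_b(h_k/N)$.

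\begin{theorem}\label{bands}
Let $q\ge3$ and $\beta>0$, and suppose that the sampler has perfect memory. Then, uniformly over all choices of bands,
$$
\Gap(\cR)=e^{-N\Delta_{\beta\wedge\beta_c}+O(\log N)},\qquad \Gap(R_M)=e^{-N\Delta_\beta+O(\log N)} .
$$
\end{theorem}

The idea of the proofs is that the jumps equilibrate each band, so only functions of the band can relax slowly. For these the obstacle is the passage through the energies $h_k$, and by Lemma \ref{shell} the cheapest passage follows the axis.

Call $F:\Omega\to\mathbb R$ a \emph{band function} if it is constant on every band. Write $\cE_b=\cE_{T_b}$ and
$$
\rho_b=\min\Big\{\frac{\cE_b(F)}{\Var_{\pi_b}F}:\ F\text{ a nonconstant band function}\Big\}\le1 .
$$
If there is no such function, put $\rho_b=1$. The first lemma is a decomposition argument in the spirit of \cite{MR}.

\begin{lemma}\label{reduction}
Let $\rho^*=\min_{1\le i\le M}\rho_{\beta_i}$. With perfect memory, $\Gap(R_i)\asymp\rho_{\beta_i}/N$ uniformly in $i\ge1$, and
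$$
cN^{-1}\min\{N^{-1},\rho^*\}\le\Gap(\cR)\le CN^{-1}\rho^* .
$$
\end{lemma}

\begin{proof}
A band function satisfies $Q_iF=F$, so $\cE_{R_i}(F)=\cE_{\beta_i}(F)/(M+1)$. This gives the upper bound for $R_i$. If all band functions are constant, we use instead that $R_i$ moves with probability at most $3/(M+1)$. Testing with functions of one coordinate gives $\Gap(\cR)\le\Gap(R_i)$.

For the lower bounds let $i\ge1$, and let $\Pi$ be the conditional expectation given the band in $L^2(\pi_{\beta_i})$. By (P1) and (P2), $Q_i=\kappa\Pi+(1-\kappa)Q'$ with a reversible Markov kernel $Q'$. Hence the spectrum of $Q_i$ lies in $[\kappa-1,1]$, and $\cE_{Q_i}(\psi)\ge\kappa\|\psi-\Pi\psi\|^2$. Also,
$$
\cE_{\beta_i}(\Pi\psi)\le2\cE_{\beta_i}(\psi)+2\|\psi-\Pi\psi\|^2 .
$$
It follows that
\begin{equation}\label{onelevel}
\Var\psi=\|\psi-\Pi\psi\|^2+\Var\Pi\psi\le\frac3{\kappa\rho_{\beta_i}}\big(\cE_{\beta_i}(\psi)+\cE_{Q_i}(\psi)\big).
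\end{equation}
At level $0$, the product chain $T_0$ has gap $\frac q{2(q-1)N}$. By the Efron--Stein inequality, the variance under $\pi$ is at most the sum of the expected variances in the single coordinates. So for $\psi$ on $\Omega^{M+1}$,
\begin{equation}\label{alllevels}
\Var_\pi\psi\le C(M+1)\max\{N,1/\rho^*\}\big(\cE_{\bar{\mathcal T}}(\psi)+\cE_{\bar{\mathcal Q}}(\psi)\big).
\end{equation}

Now let $(T,Q)$ be $(\bar{\mathcal T},\bar{\mathcal Q})$ or $(\tilde T_i,\tilde Q_i)$. The spectra of $T$ and $Q$ lie in $[0,1]$ and $[\kappa-1,1]$. Therefore
\begin{align*}
\cE_{QTQ}(\psi)&=\langle\psi,(I-Q^2)\psi\rangle+\cE_T(Q\psi)\ge\kappa\,\cE_Q(\psi)+\cE_T(Q\psi),\\
\cE_T(\psi)&\le2\cE_T(Q\psi)+2\|\psi-Q\psi\|^2\le2\cE_T(Q\psi)+4\cE_Q(\psi).
\end{align*}
Hence $\cE_T+\cE_Q\le\frac5\kappa\cE_{QTQ}$. Together with \eqref{onelevel} and \eqref{alllevels} this gives the lower bounds.
\end{proof}

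A band function can be viewed as a function on types that is invariant under permutations of the colors. Call two types adjacent if they differ by the recoloring of one spin. Then
\begin{equation}\label{edges}
\cE_b(F)=\sum_{\{x,y\}\text{ adjacent}}c_b(x,y)\,(F(x)-F(y))^2,\qquad c_b(x,y)\ge\frac{e^{-b}x_j}{2q}\,\mu_b(x).
\end{equation}
Here $c_b(x,y)=c_b(y,x)$ is the stationary probability of a step from $x$ to $y$, and $j$ is the color that loses a spin in this step. In particular $x_j\ge1/N$. We next use the path method of \cite{DS}.

\begin{lemma}\label{paths}
For $b\in[0,\beta]$, every band function $F$ and all types $x,y$,
$$
\min\{\mu_b(x),\mu_b(y)\}\,(F(x)-F(y))^2\le N^Ce^{N\Delta_b}\,\cE_b(F).
$$
The factor $e^{N\Delta_b}$ can be omitted if the minimum of $g_b$ on the interval between $U(x)$ and $U(y)$ is attained at an endpoint.
\end{lemma}

\begin{proof}
We may assume that $x$ and $y$ are sorted and that $U(x)\le U(y)$. By Lemma \ref{shell} the set
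$$
\mathcal K=\mathcal K_x\cup\fa\big([U(x),U(y)]\big)\cup\mathcal K_y
$$
is connected. It therefore contains a finite sequence from $x$ to $y$ with steps of size at most $1/N$ in the maximum norm. Round its points to types, join consecutive types by at most $3q$ recolorings, and erase loops. The result is a path of at most $(N+1)^q$ adjacent types from $x$ to $y$, all within $C/N$ of $\mathcal K$.

Consider an edge of this path along which $F$ changes, and a point $\zeta\in\mathcal K$ within $C/N$ of it. We claim that
\begin{equation}\label{height}
f_b(\zeta)\ge\min\{f_b(x),f_b(y)\}-\Delta_b-CN^{-1}\log N .
\end{equation}
On $\mathcal K_x\cup\mathcal K_y$ this holds even without the last two terms. Otherwise $\zeta=\fa(u)$ with $U(x)\le u\le U(y)$, and the definition of $D_b$ gives
$$
f_b(\zeta)=g_b(u)\ge\min\{f_b(x),f_b(y)\}-D_b(u).
$$
Since the edge joins two different bands, $u$ is within $C/N$ of some $h_k/N$. So \eqref{height} follows from \eqref{modulus}. Under the additional assumption we have $g_b(u)\ge\min\{f_b(x),f_b(y)\}$, and $\Delta_b$ is not needed.

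By \eqref{types}, \eqref{modulus}, \eqref{edges} and \eqref{height}, every such edge satisfies
$$
c_b\ge N^{-C}e^{-N\Delta_b}\min\{\mu_b(x),\mu_b(y)\}.
$$
The Cauchy--Schwarz inequality along the path completes the proof.
\end{proof}

\begin{proposition}\label{rough}
We have $\rho_b=e^{-N\Delta_b+O(\log N)}$, uniformly in $b\in[0,\beta]$ and in the bands.
\end{proposition}

\begin{proof}
For the lower bound, apply Lemma \ref{paths} to each term of
$$
\Var F=\frac12\sum_{x,y}\mu_b(x)\mu_b(y)(F(x)-F(y))^2 .
$$

For the upper bound choose $u=h_k/N$ with $D_b(u)=\Delta_b$. As $\rho_b\le1$, we may assume that $\Delta_b$ exceeds a large multiple of $N^{-1}\log N$. By \eqref{modulus}, the maximizers of $g_b$ on $[u_0,u]$ and on $[u,\frac12]$ are then more than $1/N$ away from $u$. Rounding the corresponding axis points to types changes $U$ by at most $1/N$. Hence $A=\{H\le h_k\}$ satisfies
$$
Z_b\min\{\pi_b(A),\pi_b(A^c)\}\ge N^{-C}e^{N(g_b(u)+\Delta_b)} .
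$$
On the other hand, \eqref{increment} and \eqref{types} give
$$
Z_b\,\cE_b(1_A)\le Z_b\,\pi_b(h_k-1<H\le h_k)\le N^Ce^{Ng_b(u)} .
$$
So the band function $1_A$ gives the upper bound.
\end{proof}

To find the prefactor we use a test function that interpolates across the saddle, and a bundle of parallel paths through it. Both devices are familiar from the theory of metastability, see \cite{BEGK}.

\begin{proposition}\label{fine}
If $w\le W$, then $\rho_b\asymp N^{-1}e^{-N\Gamma(b)}$, uniformly for $b$ in compact subsets of $(\beta_s,q)$.
\end{proposition}

\begin{proof}
\emph{Step 1: three probabilities.} Call $\xi\in\mathbb R^q$ \emph{transversal} if $\xi_1=0$ and $\sum_j\xi_j=0$. By symmetry, at an interior axis point the derivatives of $f_b$ and $U$ in transversal directions vanish. So do the mixed second derivatives in the axis direction and a transversal direction.

The points $\fa(u_0)$ and $\fa(u_\pm)$ are critical for $f_b$ on $\cC$, and the Hessian is the form $\sum_j(b-1/x_j)\xi_j^2$. At $\fa(u_0)$ it is negative definite, because $b<q$. At $\fa(u_\pm)$ it is negative definite on transversal vectors, because $b=B(u_\pm)<1/v$. The second derivative along the axis at these two points is $-\frac{q-1}qz\,\frac{dB}{dz}$, which is positive at $u_-$ and negative at $u_+$.

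Put $A=\{H\le Nu_-\}$. Laplace's method, with \eqref{types}, \eqref{stirling} and Lemma \ref{shell}, gives
\begin{equation}\label{wells}
Z_b\,\pi_b(A)\asymp e^{Ng_b(u_0)},\qquad Z_b\,\pi_b(A^c)\asymp e^{Ng_b(u_+)} .
\end{equation}
For a large constant $L$, the function $f_b-L(U-u_-)^2$ attains its maximum only at the permutations of $\fa(u_-)$, and its Hessian is negative definite there. Laplace's method for this function gives
\begin{equation}\label{window}
Z_b\,\pi_b\big(|H-Nu_-|\le2\sqrt N\big)\le Ce^{Ng_b(u_-)} .
\end{equation}

\emph{Step 2: the upper bound.} On the $k$-th band let $F$ be $(h_k-Nu_-)/\sqrt N$, truncated to $[-1,1]$. A Metropolis step changes $F$ by at most $(1+W)/\sqrt N$, and only if it starts in the set in \eqref{window}. Outside this set, $F=-1$ on $A$ and $F=1$ on $A^c$. Thus
$$
Z_b\,\cE_b(F)\le CN^{-1}e^{Ng_b(u_-)},\qquad Z_b\Var F\ge c\,e^{N(g_b(u_-)+\Gamma(b))},
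$$
and $\rho_b\le CN^{-1}e^{-N\Gamma(b)}$.

\emph{Step 3: the lower bound.} Let $F$ be any band function, and let $a_\pm$ be the first coordinate of $\fa(u_\pm)$. Start from a sorted type $x^0$ within $1/N$ of $\fa(u_0)$. Obtain $x^{t+1}$ from $x^t$ by giving color $1$ to one spin, whose old color runs cyclically through $2,\dots,q$. Stop at the first $r$ with $x^r_1\ge a_+$.

Let $\Xi$ be the set of transversal $\xi\in N^{-1}\mathbb Z^q$ with $\|\xi\|_\infty\le N^{-1/2}$. Then $|\Xi|\asymp N^{(q-2)/2}$. The paths $(x^t+\xi)_{t\le r}$, $\xi\in\Xi$, are disjoint, because the first coordinate determines $t$. They stay in a compact subset of the interior of $\cC$.

The point $x^t+\xi$ differs from an axis point by a transversal vector of size $O(N^{-1/2})$. On the relevant part of the axis, $f_b$ has a unique and nondegenerate minimum at $\fa(u_-)$. Hence
$$
f_b(x^t+\xi)\ge g_b(u_-)+c\,(x^t_1-a_-)^2-C/N .
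$$
Since $x^t_1$ increases in steps of $1/N$, \eqref{stirling} and \eqref{edges} yield
$$
\sum_{t<r}\frac1{c_b(x^t+\xi,x^{t+1}+\xi)}\le CZ_bN^{q/2}e^{-Ng_b(u_-)} .
$$
One of the paths contributes at most $\cE_b(F)/|\Xi|$ to the sum in \eqref{edges}. By the Cauchy--Schwarz inequality, its endpoints $y^0,y^1$ satisfy
\begin{equation}\label{ends}
(F(y^0)-F(y^1))^2\le CZ_bNe^{-Ng_b(u_-)}\,\cE_b(F).
\end{equation}

Let $G$ equal $F(y^0)$ on $A$ and $F(y^1)$ on $A^c$. We have $U(y^0)<u_-<U(y^1)$, as well as $\mu_b(y^0)\ge N^{-C}\pi_b(A)$ and $\mu_b(y^1)\ge N^{-C}\pi_b(A^c)$. The function $g_b$ is unimodal on each side of $u_-$. So Lemma \ref{paths} applies without the exponential factor to $y^0$ or $y^1$ and any type on the same side. Summing over types gives $\|F-G\|^2\le N^C\cE_b(F)$. With \eqref{wells} and \eqref{ends} we conclude that
$$
\Var F\le2\Var G+2\|F-G\|^2\le\big(CNe^{N\Gamma(b)}+N^C\big)\,\cE_b(F).
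$$
The first term dominates, as $\Gamma(b)$ is bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bands}]
Some $\beta_i$ with $i\ge1$ is within $\beta/M$ of $\beta\wedge\beta_c$. Lemma \ref{worst} and the Lipschitz continuity of $D_b$ in $b$ therefore give
$$
\max_{1\le i\le M}\Delta_{\beta_i}=\Delta_{\beta\wedge\beta_c}+O(1/N).
$$
Now combine Lemma \ref{reduction} and Proposition \ref{rough}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\Delta_b\le\Gamma(b)$, both polynomial bounds follow from Theorem \ref{bands}. The rest of (b) follows from Lemma \ref{reduction} and Proposition \ref{fine}.

For (a) let $b^*=\beta\wedge\beta_c>\beta_s$. This is the unique maximizer of $\Gamma$ on $[0,\beta]$. Fix a compact neighborhood of $b^*$ in $(\beta_s,q)$. For the levels inside it, Proposition \ref{fine} applies, and the largest value of $\Gamma(\beta_i)$ is $\Gamma(b^*)+O(1/N)$. For the levels outside it, Proposition \ref{rough} gives $\rho_{\beta_i}\ge e^{-N(\Gamma(b^*)-c)}$. Hence $\rho^*\asymp N^{-1}e^{-N\Gamma(b^*)}$, and Lemma \ref{reduction} gives the assertion.
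\end{proof}

\begin{remark}
Let $\beta\ge\beta_c$, and let $K$ and the ratios $h_k/N$ be fixed. By Theorem \ref{bands}, $\cR$ is torpid if some $h_k/N$ lies in the latent heat interval $(u_0,u_c)$, and rapid otherwise. For $q=3$ this interval is $(\frac16,\frac14)$. For $\beta_s<\beta\le\beta_c$, the barrier in Theorem \ref{main} is the one that governs the Glauber dynamics in \cite{KL}. In that range, jumps within bands of bounded width gain nothing on the exponential scale.
\end{remark}

\section{Torpid mixing of EES without perfect memory}

We now drop (P1) and (P2). A \emph{jump} is any move that keeps a level in its current band. It may depend on the whole past of all levels and on additional randomness. Metropolis steps always use fresh randomness. We say that the \emph{jump probability is at most $p$} if, given the past up to a Metropolis step of a level (or up to the start), that level jumps before its next Metropolis step with probability at most $p$. The value $p=1$ imposes no restriction.

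\begin{theorem}\label{anymemory}
Let $\beta_s<b<q$, $\vep>0$ and $W<\infty$. There is $\delta>0$ such that the following holds for large $N$ and arbitrary jumps. Suppose that $w\le W$ and $pw\le\delta$, and start a level with $\beta_i\le b$ in a state of minimal energy. Then the probability that its energy exceeds $Nu_-(b)$ before its $n$-th Metropolis step is at most
$$
n\,e^{-N(\Gamma_0(b)-\vep)} .
$$
\end{theorem}

For the bands of \cite{EL} the hypothesis holds with $p=1$ once $d$ is large. Suppose that $b\in(\beta_c,q)$ and $b\le\beta$, and let $\beta_i$ be the largest inverse temperature not exceeding $b$. Then $\pi_{\beta_i}(H\le Nu_-(b))\to0$ by \eqref{types}. So level $i$ stays at total variation distance $1-o(1)$ from equilibrium for $e^{N(\Gamma(b)-2\vep)}$ steps. Taking $b$ close to $\beta_c$ recovers the exponent of Theorem \ref{main}(a) for all $\beta>\beta_c$, up to an error that vanishes as $d\to\infty$. Taking $b=\beta$ does the same for part (b) when $\beta_c<\beta<q$.

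The next theorem concerns the coldest level at all temperatures below the spinodal point. Say that the memory is \emph{learned} if jumps only lead to states that some level has occupied before. The rule for choosing among them is arbitrary. We let each local move consist of $\ell$ Metropolis steps, that is, we replace $T_{\beta_i}$ by $T_{\beta_i}^\ell$ in the definition of the sampler. The intermediate states of a local move are not stored.

\begin{theorem}\label{learned}
For every $\beta>\beta_s$ there are $c,C>0$, depending only on $q$ and $\beta$, such that the following holds for large $N$. Let $1\le\ell\le N$ and $w\le c\ell$, let the memory be learned, and start all levels in $(1,\dots,1)$. Then after $n$ steps the law of level $M$ has total variation distance at least
$$
1-\frac1q-Cne^{-c\ell}
$$
from $\pi_\beta$.
\end{theorem}

For sweeps, $\ell=N$, this is an exponential lower bound for all bands of width at most $cN$. The bound is superpolynomial as soon as $\ell/\log N\to\infty$.

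Both proofs use exponential drift estimates of the kind developed by \cite{Hajek}. The difficulty in Theorem \ref{anymemory} is that a jump may select the most favorable state of a band, so we need an estimate on the whole energy shell. Put
$$
\Lambda_b(x,\lambda)=\frac1{2(q-1)}\sum_{j\ne k}x_j\,e^{-b(x_j-x_k)_+}\big(e^{\lambda(x_k-x_j)}-1\big).
$$
By \eqref{increment}, the energy increment of a $T_b$-step from type $x$ has moment generating function $1+\Lambda_b(x,\lambda)+O(1/N)$. Pairing the terms $(j,k)$ and $(k,j)$ gives
\begin{equation}\label{paired}
\Lambda_b(x,\lambda)=\frac1{2(q-1)}\sum_k\sum_j\big(e^{\lambda(x_k-x_j)}-1\big)_+\big(x_j-x_ke^{-(b+\lambda)(x_k-x_j)}\big)
\end{equation}
for $\lambda\ge0$. At $x=\fa(u)$ this vanishes for $\lambda=B(u)-b$. The next lemma says that no other point of the same energy climbs more easily.

\begin{lemma}\label{drift}
Let $x\in\cC$ with $u=U(x)\in(u_0,\frac12)$, and let $0\le b<B(u)$. Then $\Lambda_b(x,\lambda)<0$ for $0<\lambda<B(u)-b$.
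\end{lemma}

\begin{proof}
Since $x$ is not uniform, $\Lambda_b(x,\cdot)$ is strictly convex, and it vanishes at $0$. It therefore suffices to show $\Lambda_b(x,\lambda)\le0$ for $\lambda=B-b$, where $B=B(u)$.

Let $\fa(u)=(a,v,\dots,v)$. The inequality $2u\ge x_j^2+(1-x_j)^2/(q-1)$ shows that $x_j\le a$ for all $j$. The vectors $x$ and $\fa(u)$ have the same sum and the same sum of squares, so
\begin{equation}\label{moments}
\sum_j(a-x_j)(x_j-v)=0 .
\end{equation}
The function $r(y)=ye^{-By}$ increases up to $1/B\in(v,a)$ and decreases afterwards. By \eqref{B}, $r(a)=r(v)$.

Fix $k$ and put $\chi(y)=(e^{\lambda(x_k-y)}-1)_+$. The inner sum in \eqref{paired} is
$$
\Sigma_k=\sum_j\chi(x_j)\,e^{Bx_j}\big(r(x_j)-r(x_k)\big).
$$
If $x_k\le v$, every term is nonpositive. If $v<x_k\le a$, then $r(x_k)\ge r(v)$, and hence
$$
e^{By}\big(r(y)-r(x_k)\big)\le y-ve^{B(y-v)}\le(1-Bv)(y-v).
$$
The function $\chi$ is convex and $\chi(a)=0$. So it lies below the line through $(v,\chi(v))$ and $(a,0)$ on $[v,a]$, and above it on $[0,v]$. In both cases
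$$
\chi(y)(y-v)\le\frac{\chi(v)}{a-v}\,(a-y)(y-v).
$$
As $1-Bv>0$, summing over $y=x_1,\dots,x_q$ and using \eqref{moments} gives $\Sigma_k\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{anymemory}]
Write $u_-=u_-(b)$. For small $\eta>0$ define
$$
\Phi(u)=(1-\eta)\int_{u_0}^{u\wedge u_-}(B(t)-b)\,dt,\qquad V=e^{N\Phi(H/N)} .
$$
The derivative $\Phi'$ is continuous with values in $[0,q]$. Fix $\eta$ so small that $\Phi(u_--2\eta)-q\eta>\Gamma_0(b)-\vep$.

By \eqref{increment} and the uniform continuity of $\Phi'$, a state $\sigma$ of type $x$ satisfies
$$
T_{\beta_i}V(\sigma)/V(\sigma)=1+\Lambda_{\beta_i}\big(x,\Phi'(U(x))\big)+o(1),
$$
uniformly in $\sigma$ and $i$. By \eqref{paired} we have $\Lambda_{\beta_i}\le\Lambda_b$ for $\lambda\ge0$. Lemma \ref{drift} and compactness now give $\gamma\in(0,1)$ such that $T_{\beta_i}V\le(1-\gamma)V$ whenever $u_0+\eta\le H/N\le u_--\eta$. If $H/N<u_0+\eta$, then $T_{\beta_i}V\le e^{q+q\eta N}$.

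Let $X_t$ be the state of the level just after its $t$-th Metropolis step, and let $\mathcal F_t$ be the past at that moment. Let $\tau$ be the first $t$ with $H(X_t)>N(u_--2\eta)$. All jumps between two Metropolis steps stay in one band, so together they raise $H$ by at most $w$. In conditional expectation they multiply $V$ by at most
$$
1+p(e^{qw}-1)\le1+qe^{qW}\delta\le1+\gamma ,
$$
if $\delta$ is small. As $W\le\eta N$, we obtain on $\{\tau>t\}$ that
$$
\E[V(X_{t+1})\mid\mathcal F_t]\le V(X_t)+e^{q+q\eta N}.
$$
Since $V(X_0)\le e^{q\eta N}$, this gives $\E V(X_{(n-1)\wedge\tau})\le ne^{q+q\eta N}$. By Markov's inequality,
$$
\mathbb P(\tau<n)\le ne^{q+q\eta N-N\Phi(u_--2\eta)}\le ne^{-N(\Gamma_0(b)-\vep)} .
$$
On $\{\tau\ge n\}$ the energy stays below $Nu_-$ before the $n$-th Metropolis step.
\end{proof}

For Theorem \ref{learned} we show that all levels stay close to the axis, so that the other ordered phases never enter the memory. Related drift estimates for the Glauber dynamics appear in \cite{Cuff} and \cite{BGZ}.

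\begin{proof}[Proof of Theorem \ref{learned}]
\emph{Step 1: drifts on the axis.} Fix $b_0$ with $\beta_s<b_0<\beta\wedge q$. For $b\in[b_0,\beta]$ let $u_b^*$ be the smallest $u\ge u_s$ at which $bv\le1$. It is continuous in $b$ and smaller than $\frac12$. Either $u_b^*=u_s$, or $v=1/b$ at $u_b^*$. In both cases $B(u_b^*)<b$.

The expected change of $H$ in a $T_b$-step from type $x$ is $\partial_\lambda\Lambda_b(x,0)+O(1/N)$. At $x=\fa(u_b^*)$, \eqref{paired} and $B(u_b^*)<b$ give
\begin{equation}\label{up}
\partial_\lambda\Lambda_b(x,0)=\tfrac12(a-v)\big(v-ae^{-b(a-v)}\big)>0 .
\end{equation}

The expected change of the number of spins of color $j$ is
$$
\frac1{2(q-1)}\sum_kJ(x_k,x_j)+O(1/N),\qquad J(t,y)=te^{-b(t-y)_+}-ye^{-b(y-t)_+}.
$$
The derivative $\partial_yJ$ equals $bte^{-b(t-y)}-1$ for $y\le t$ and $(by-1)e^{-b(y-t)}$ for $y\ge t$, so it is continuous. Put $\Psi_b(x,y)=\sum_k\partial_yJ(x_k,y)$. The expected change of $N(x_j-x_l)$ is then
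\begin{equation}\label{difference}
\frac1{2(q-1)}\int_{x_l}^{x_j}\Psi_b(x,y)\,dy+O(1/N).
\end{equation}
On the axis,
$$
\Psi_b(\fa(u),v)=bae^{-b(a-v)}+(q-1)bv-q .
$$
For $b\le b_0$ this is at most $b_0-q<0$. For $b\ge b_0$ and $u\ge u_b^*$ it is also negative. Indeed, $bv\le1$ and $bae^{-ba}\le e^{-1}$, and equality in both would force $a=v$.

\emph{Step 2: drifts near the axis.} For $\eta>0$, attach to the inverse temperature $b$ the observables
$$
Y^{j,l}=N(x_j-x_l-\eta),\qquad j\ge2,\quad l\ne j,
$$
and, if $b\ge b_0$, also $Y^*=N(u_b^*-U(x))$. A Metropolis step changes each of them by at most $2$. Let $G_b\subset\cC$ be the set on which all of them are at most $\eta N$.

The conditions $x_j\le x_l$ for all $j\ge2$ and all $l$ characterize the axis. So as $\eta\to0$, the sets $G_b$ shrink to the parts of the axis considered in Step 1. By \eqref{up}, \eqref{difference} and compactness, we can choose $\eta>0$ and then $\gamma\in(0,1)$ such that for all $b\in[0,\beta]$ and large $N$:
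\begin{enumerate}
\item[(i)] at every type in $G_b$, each observable with $Y\ge-\eta N/2$ has expected change at most $-\gamma$ in a $T_b$-step;
\item[(ii)] on $G_\beta$ we have $x_1>\max_{j\ge2}x_j$.
\end{enumerate}

\emph{Step 3: one local move.} Call a state \emph{good} for $b$ if all its observables are nonpositive. Start a local move at inverse temperature $b$ from a state in which all observables are at most $w$. We may assume $w\le\eta N$. Let $\tau$ be the exit time from $G_b$, and let $Y_t$ be the value of one observable after $t$ Metropolis steps.

Put $\theta=\gamma/8$, $\alpha=\gamma^2/16$ and $A_t=\E[e^{\theta Y_t};\tau\ge t]$. Using (i) and $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$
A_{t+1}\le e^{-\alpha}A_t+e^{2\theta-\theta\eta N/2},\qquad\text{so}\qquad A_t\le e^{\theta w-\alpha t}+Ce^{-\theta\eta N/2}.
$$
If the move does not end in a good state, then for some observable either $\tau\ge\ell$ and $Y_\ell>0$, or $\tau<\ell$ and $Y_\tau>\eta N$. For each of the at most $q^2$ observables this has probability at most
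$$
A_\ell+e^{-\theta\eta N}\sum_{t<\ell}A_t\le Ce^{-c\ell},
$$
provided that $\ell\le N$ and $w\le c\ell$ with $c$ small.

\emph{Step 4: the whole run.} The initial state is good for every $b$. Suppose that all local moves so far have ended in states that are good for their level. The $Y^{j,l}$ do not depend on $b$, and the memory is learned. Hence all stored and all current states satisfy $Y^{j,l}\le0$. Each level is still in the band in which its last local move ended, or in its initial band. Hence $Y^*\le w$ at every level for which it is defined. So Step 3 applies to the next local move.

The first $n$ steps contain $n$ local moves. With probability at least $1-Cne^{-c\ell}$ they all end in good states, and then the type of level $M$ lies in $G_\beta$. By (ii), color $1$ is then strictly the most frequent color. By symmetry, this event has $\pi_\beta$-probability at most $1/q$.
\end{proof}

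\begin{remark}
Since $\cE_{T_b^\ell}\ge\cE_{T_b}$, the lower bounds on the gap in Section 4 remain true for sweeps. For $\beta\ge q$ and bands of bounded width, the coldest level of the sampler with sweeps is therefore rapid with perfect memory and torpid with learned memory.
\end{remark}

\begin{remark}
The assumption that $pw$ is small cannot be removed from Theorem \ref{anymemory}. Take bands of width between $2$ and $3$, and before each Metropolis step jump to a state of maximal energy in the current band. Below the top band, such a state has a neighbor in a higher band. By \eqref{increment} the band index never decreases, and it increases with probability at least $1/(2qN)$ per step. So the barrier is crossed in polynomial time.

We do not know whether Theorem \ref{learned} holds with an exponential bound for $\ell=1$ when stored states are chosen uniformly. Nor do we prove upper bounds on the mixing time with learned memory.
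\end{remark}

\end{document}
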